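# The number of agents needed for bounded regret, with or without knowledge of features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heterogeneous agents can play a linear contextual bandit with bounded, i.e., $O(1)$, regret if they are numerous enough and their feature vectors are known. How many agents does this take, and how many more if the features are unknown? We answer both questions for agents and arms drawn from continuous positive densities on the unit sphere of $\mathbb R^d$. With $K$ arms and known features, the required population is of order $K^{1+1/d}$, rather than the coupon collector's $K\log K$, and has an explicit Fréchet limit law. Our main result is that unknown features cost *no additional agent* when $d\ge3$ and the population takes part in at least $d+1$ concurrent bandit problems. With probability tending to one, a single algorithm that knows no features achieves bounded regret at exactly those population sizes at which it is achievable with them. With $d$ or fewer problems and unknown features, no population is large enough.

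**Keywords:** Multi-agent bandit, Bounded regret, Unknown features, Double Dixie cup problem, Hitting time

## 1. Introduction

Kang and Kumar (2022), motivated by short-lived advertising campaigns, showed that a large population can be exempted from exploration. If each arm is optimal for enough agents, the rewards those agents collect by exploiting tell everyone else what the arm is worth. Their account of when this happens rests on two assumptions. The first is that the agents' feature vectors are known exactly. They raise its relaxation as future work, and Kang and Kumar (2023) replace it by an oracle that returns exact linear relations among agents. The second is that optimal arms are independent and uniform, which gives a sufficient population of order $K\log K+Kd$.

In this paper, we determine the required population without either assumption. Optimal arms are generated by the linear model itself, and some arms then appeal to very few agents. The least popular arms raise the threshold to order $K^{1+1/d}$ (Theorem 1). We then let the platform run $L$ campaigns for the same agents. For $d\ge3$ and $L\ge d+1$, we prove a hitting time theorem: as agents join one at a time, with high probability the agent who makes bounded regret possible with known features also makes it possible without them (Theorem 2). Moreover, at every population size, the same sets of agents can carry the exploration for everyone else.

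The main idea is as follows. Each campaign divides the sphere into Voronoi cells according to the optimal arm. When an agent's feature vector crosses a wall, one of its optimal arms changes and at least $d$ stay the same. The shared arms allow counterfactual confidence bounds to be passed across the wall without any features. This can fail where walls of different campaigns nearly coincide. We show that enclosing an area by such coincidences is polynomially less likely than an arm being too unpopular. The features are therefore identified before the population is large enough for bounded regret.

## 2. The problem setting

Let $A=\{1,\dots,n\}$ be the set of agents, and let $d\ge2$. The set $M$ of arms is divided into *campaigns* $M_1,\dots,M_L$ of $K\ge2$ arms each. Agent $j$ has a feature vector $\alpha^{(j)}\in\mathbb R^d$ and arm $m$ has a feature vector $\beta_m\in\mathbb R^d$. The mean rewards $\mu_{jm}=\langle\alpha^{(j)},\beta_m\rangle$ form a matrix $\mu$ of rank at most $d$.

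Each agent visits each campaign according to a renewal process whose inter-arrival times are positive with finite mean. On a visit it pulls one arm $m$ of that campaign and receives $\mu_{jm}$ plus independent $N(0,\sigma^2)$ noise. We denote by $Regret^{(j)}(T)$ the sum, over the visits of $j$ until time $T$, of the best mean in the visited campaign minus the mean of the pulled arm. The case $L=1$ is the setting of Kang and Kumar (2022).

Every algorithm knows $d$ and $\sigma$, and observes all visits and rewards. An algorithm *with features* is also given the $\alpha^{(j)}$. An algorithm is *consistent* if $E[Regret^{(j)}(T)]=o(T^a)$ for all $j$, all $a>0$, and all values in $\mathbb R^d$ of the vectors it is not given. On a given instance, a set $V\subseteq A$ of *volunteers* **suffices** if some consistent algorithm gives bounded expected regret to every agent outside $V$. Bounded regret for everyone means that $V=\emptyset$ suffices.

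Instances are generated as follows. Let $f_1,\dots,f_L,g$ be continuous, strictly positive densities with respect to the uniform probability measure on the unit sphere. The arms of campaign $l$ are drawn from $f_l$ and the agents $1,2,\dots$ from $g$, all independently. The uniform case is the model simulated by Kang and Kumar (2023). Algorithms are not told how instances are generated, and expected regret is conditional on the instance. We fix $d$, $L$ and the densities, and *with high probability* (w.h.p.) refers to $K\to\infty$.

Almost surely the instance is *generic*: any $d$ agent vectors and any $d$ arm vectors are linearly independent, optimal arms are unique, and distinct pairs of arms have distinct bisecting hyperplanes.

Let $A_m$ be the set of agents for whom $m$ is optimal in its campaign. Let $\tau_r$ be the smallest $n$ for which $|A_m|\ge r$ for all $m$. Finding $\tau_r$ is a geometric version of the double Dixie cup problem [Newman and Shepp (1960)].

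**Theorem 1.** *For all $d\ge2$, $L,r\ge1$ and $x>0$,*

$$\lim_{K\to\infty}P\big(\tau_r\le xK^{1+1/d}\big)=\exp\Big(-\frac{(r+d-1)!}{(r-1)!}\,\frac{\Lambda}{x^d}\Big),\qquad \Lambda=\kappa_d\sum_{l=1}^L\int\frac{f_l^{\,d+1}}{g^{\,d}}, \tag{1}$$

*where*

$$\kappa_d=\frac{2^{d^2-d+1}\,((d-1)!)^d\,\pi^{d(d-2)/2}}{d!\,(d^2-d)!}\prod_{k=2}^{d-1}\frac{\Gamma((d+k)/2)}{\Gamma(k/2)}.$$

The condition that links Theorem 1 to regret is

$$|A_m\cup V|\ge d\qquad\forall m\in M. \tag{2}$$

**Theorem 2.** *Each of the following statements holds simultaneously for all $n\ge d$ and all $V\subseteq\{1,\dots,n\}$.*

*(a) Almost surely, $V$ suffices with features if and only if (2) holds.*

*(b) Let $d\ge3$ and $L\ge d+1$. With high probability, $V$ suffices without features if and only if (2) holds, and in that case Algorithm 1 gives bounded expected regret to every agent outside $V$.*

*(c) Let $L\le d$. Almost surely, $V$ suffices without features if and only if $V=A$ (when $L<d$) or $|V|\ge d$ (when $L=d$).*

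Part (b) is the main result. Taking $V=\emptyset$, the smallest population that admits bounded regret is w.h.p. exactly $\tau_d$, with or without features. For example, take uniform densities, $d=3$, $L\ge4$ and $n\sim xK^{4/3}$. In both cases, the probability that bounded regret is achievable tends to $\exp(-32\pi^2L/(3x^3))$. Part (c) shows that $d+1$ campaigns cannot be reduced to $d$.

Theorem 1 is proved in Appendix A, and Theorem 2 in Section 4.1.

## 3. Construction of the confidence bounds

We number all visits chronologically and call the $k$th one *epoch* $k$. Let $N_{jm}(k)$ be the number of pulls of $m$ by $j$ before epoch $k$. The *own interval* of the entry $(j,m)$ is centered at its empirical mean and has radius

$$\sqrt{b(k)/N_{jm}(k)},\qquad b(k)=2\sigma^2\log(2|A||M|k^4). \tag{3}$$

An unsampled entry has center $0$ and infinite radius. By a union bound over entries and sample sizes, some own interval misses its mean at epoch $k$ with probability at most $k^{-3}$.

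Counterfactual intervals are built from other intervals. Take sets $I$ of $d$ agents and $J$ of $d$ arms, with $j\notin I$ and $m\notin J$. Suppose that the entries of $(I\cup\{j\})\times(J\cup\{m\})$ other than $(j,m)$ have intervals with centers $x$ and largest radius $\rho$. Write $X=x_{IJ}$, and let $\|\cdot\|$ be the sum of the absolute values of the entries of a vector or matrix. If $X$ is invertible and $\rho\|X^{-1}\|\le1/2$, put $a=x_{jJ}X^{-1}$ and $c=X^{-1}x_{Im}$. The *counterfactual interval* for $(j,m)$ is

$$a\,x_{Im}\ \pm\ 2\rho\,(1+\|a\|)(1+\|c\|). \tag{4}$$

Let $G\ge1$ bound all $|\mu_{jm}|$, and also $\|\mu_{IJ}^{-1}\|$ for all invertible $d\times d$ submatrices. Put $\theta=50G^4$. These constants appear only in the analysis.

**Lemma 3.** *Suppose that the input intervals contain their means. Then (4), when defined, contains $\mu_{jm}$. If $\mu_{IJ}$ is invertible and $\rho\le1/\theta$, then (4) is defined and has radius at most $\theta\rho$.*

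**Proof.** Let $e=x-\mu$. If $\mu_{IJ}z=0$, then $z=X^{-1}e_{IJ}z$, so $\|z\|\le\|z\|/2$. Thus $\mu_{IJ}$ is invertible. Since $\mu$ has rank at most $d$, we have $\mu_{jm}=\mu_{jJ}c^*$ with $c^*=\mu_{IJ}^{-1}\mu_{Im}$.

From $c^*-c=X^{-1}(e_{IJ}c^*-e_{Im})$ we get $1+\|c^*\|\le2(1+\|c\|)$. The first claim follows from

$$|\mu_{jm}-a\,x_{Im}|=|(a\,e_{IJ}-e_{jJ})c^*-a\,e_{Im}|\le\rho(1+\|a\|)(1+\|c^*\|).$$

For the second claim, the same kernel argument shows that $X$ is invertible. The identity $X^{-1}=\mu_{IJ}^{-1}-\mu_{IJ}^{-1}e_{IJ}X^{-1}$ gives $\|X^{-1}\|\le2G$. Hence $\rho\|X^{-1}\|\le1/2$ and $\|a\|,\|c\|\le4G^2$. ∎

## 4. Chained Counterfactual UCB Algorithm

The algorithm applies (4) repeatedly, so that counterfactual intervals become inputs to further ones. Let $\varphi(r)=\lfloor\log(r+e)\log\log(r+e)\rfloor$. A volunteer's $r$th visit to a campaign is *scheduled* if $\varphi(r)>\varphi(r-1)$. When $V=\emptyset$, there are no scheduled visits.

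> **Algorithm 1: Chained CFUCB**
>
> **Input:** $d$, $\sigma$ and the volunteer set $V$.
>
> For each epoch $k=1,2,\dots$:
>
> 1. Observe the visiting agent $j$ and the campaign $l$.
> 2. Give every entry its own interval (3).
> 3. Repeat for $|A|+|M|$ rounds: replace each entry's interval by the shortest among its current interval and all intervals (4) computed from the previous round.
> 4. If the visit is scheduled, pull the next arm in agent $j$'s round-robin order on $M_l$. Otherwise pull the arm $m\in M_l$ for which the interval of $(j,m)$ has the largest upper endpoint.

For fixed $d$, an epoch takes a number of arithmetic operations polynomial in $|A|$ and $|M|$.

### 4.1 Analysis of Chained CFUCB

Let $O_V$ consist of the optimal entries $\{(j,m):j\in A_m\}$ together with $V\times M$. Start from any block $A'\times M'\subseteq O_V$ with $|A'|,|M'|\ge d$, and enlarge it by the following moves:

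- Add an agent $j$ to $A'$ if $(j,m)\in O_V$ for at least $d$ arms $m\in M'$.
- Add an arm $m$ to $M'$ if $(j,m)\in O_V$ for at least $d$ agents $j\in A'$.

A block obtained in this way is *reachable* from $O_V$. The next two lemmas reduce regret to reachability and give the matching obstructions. Their proofs are deferred to Appendix A.

**Lemma 4.** *On every instance, Algorithm 1 has expected regret $O(\log T\log\log T)$ for volunteers and $O(\log T)$ for other agents. If the instance is generic and $A\times M$ is reachable from $O_V$, every agent outside $V$ has bounded expected regret.*

**Lemma 5.** *On a generic instance with $n\ge d$, every consistent algorithm has $\sum_{j\notin V}E[Regret^{(j)}(T)]=\Omega(\log T)$ in each of the following cases:*

1. *Condition (2) fails.*
2. *The algorithm has no features, $L<d$ and $V\ne A$.*
3. *The algorithm has no features, $L=d$ and $|V|<d$.*

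The key step is the following theorem, also proved in Appendix A. Its critical exponent is strictly smaller than $1/d$.

**Theorem 6.** *Let $d\ge3$, $L\ge d+1$ and $\gamma>\frac{d-1}{d^2-d+2}$. With high probability, for every $n\ge K^{1+\gamma}$, a block containing all $n$ agents is reachable from $O_\emptyset$.*

Such a block determines the column space of $\mu$. The optimal entries therefore determine every linear relation among the agents, which is the information supplied by the oracle of Kang and Kumar (2023).

**Proof of Theorem 2.** All necessity claims follow from Lemma 5.

(a) Give Algorithm 1 the $d$ coordinates of the features as $d$ fictitious arms, which are never pulled and whose intervals have radius zero. The enlarged matrix still has rank $d$. Start from the block formed by all agents and the fictitious arms. By (2), every real arm can be added. The proof of Lemma 4 applies with $J$ always the set of fictitious arms.

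(b) Choose $\gamma<1/d$ as in Theorem 6. W.h.p. its conclusion holds, and also $\tau_1>K^{1+\gamma}$ by Theorem 1. Suppose that (2) holds.

If $n\ge K^{1+\gamma}$, a block containing all agents is reachable, and (2) allows every arm to be added. If $n<K^{1+\gamma}$, some $A_m$ is empty, so (2) gives $|V|\ge d$. We then start from $V\times M$ and add every agent, using its $L\ge d$ optimal entries. Lemma 4 applies in both cases.

(c) The last argument also covers $L=d$ and $|V|\ge d$. The set $V=A$ always suffices, since Algorithm 1 is consistent. ∎

## 5. Concluding remarks

For $d\ge3$ and more than $d$ campaigns, the population needed for bounded regret is set entirely by the least popular arms. By (1), it depends on the mismatch between supply and demand through the integrals $\int f_l^{d+1}/g^d$. Knowledge of the features does not lower it.

The closest work is Kang and Kumar (2022, 2023), from which we take the idea of combining own and counterfactual bounds. With known features and $V=\emptyset$, condition (2) is the spanning condition of Hao et al. (2020), Wu et al. (2020) and Papini et al. (2021), so Theorem 2(a) serves as a benchmark. Lattimore and Munos (2014) obtain bounded regret by optimism in structured bandits, and Jung et al. (2020) study agents who benefit from the exploration of others. Lemma 5 uses the standard change of measure [Graves and Lai (1997)].

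On unknown features, Tirinzoni et al. (2022) obtain constant regret by selecting from a finite list of representations. Tirinzoni et al. (2023) show that learning a representation can be arbitrarily harder than using a known one. They also show that it is free when all misspecified candidates are uniformly separated from the truth. Here every feature assignment is a candidate, and there is no such separation. The regret bounds for low-rank bandits in Sen et al. (2017) and Jain and Pal (2023) grow with $T$.

Completing a matrix by successive rows, columns or minors is an established idea [Meka et al. (2009); Király et al. (2015)], and the center of (4) is a synthetic control estimate of the kind used by Agarwal et al. (2023). Theorem 2(b) is in the spirit of the hitting time theorems for geometric connectivity [Penrose (1999)] and graph rigidity [Lew et al. (2023)]. In our problem, the observed entries are selected by the matrix itself. Calka and Chenavier (2014) found the scale and the simplex shape of the Poisson–Voronoi cell with the smallest circumradius, and the same configurations drive Theorem 1.

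Our results assume an exactly linear model whose dimension is known and fixed. Theorem 2(b) does not cover $d=2$, where removing two small arcs disconnects the circle. Growing dimension, and slates of several arms from one campaign, remain for future work.

## Appendix A. Proofs of Lemmas and Theorems

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Put $D=d-1$. Rescale the sphere to have total surface volume $K$, so that its radius $R$ is of order $K^{1/D}$. Distances are geodesic, and $|\cdot|$ denotes volume.

The *cell* $C_m$ is the closed Voronoi cell of arm $m$ within its campaign, so $A_m$ is the set of agents in $C_m$. The *chart* at a point is the central projection onto the tangent space $\mathbb R^D$ there. It maps bisectors to affine hyperplanes. On caps of radius $o(R)$ around that point, it distorts lengths and volumes by factors $1+o(1)$.

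### A.1 The population threshold

Let $y_1,\dots,y_d\in\mathbb R^D$ be the positions, in normal coordinates at $\beta_m$, of the $d$ nearest other arms of the same campaign. Write $y_i=\rho_iu_i$ with $|u_i|=1$, and let $Y=\{y:\rho_1\le\dots\le\rho_d\}$. Given $\beta_m$, the density of $y$ on $Y$ is at most $C$.

**Lemma 7.** *We have $|C_m|\ge c\rho_2\cdots\rho_d$. The set $\{y\in Y:\rho_2\cdots\rho_d\le w\}$ has Lebesgue measure $Cw^d$ with $C<\infty$. Consequently $P(|C_m|\le w\mid\beta_m)\le Cw^d$.*

**Proof.** In the chart at $\beta_m$, an arm at distance $\rho$ in direction $u$ imposes the constraint $\langle z,u\rangle\le R\tan(\rho/2R)$. The right side is at least $\rho/2$.

Choose an orthonormal basis with $u_i\in\mathrm{span}(e_1,\dots,e_i)$ and $\langle u_i,e_i\rangle\ge0$ for $i\le D$. On the box $\prod_{i=1}^D[-\rho_{i+1}/(2D),0]$ we have $\langle z,u_i\rangle\le\sum_{k<i}|z_k|\le\rho_i/2$ for $i\le D$. We also have $|z|\le\rho_d/2$, which gives all remaining constraints. The box thus lies in the cell. Since $|z|\le\pi R/2$ on it, the chart distorts its volume by a bounded factor. This proves the first claim.

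By homogeneity, it remains to show that the measure is finite for $w=1$. This is clear for $d=2$. For $d\ge3$, put $q_i=\rho_i^D$. Then $q_1\le q_2\le1$, each of $q_3,\dots,q_{d-1}$ lies in $[q_2,q_2^{-D}]$, and $q_d\le1/(q_2\cdots q_{d-1})$. The measure is therefore at most $C\int_0^1(d\log(1/q_2))^{d-3}dq_2<\infty$. ∎

**Proof of Theorem 1.** Let $\mathrm{vol}(y)\in(0,\infty]$ be the volume of the Euclidean Voronoi cell of $0$ among $0,y_1,\dots,y_d$.

*Step 1: the constant.* We claim that

$$\mathrm{Leb}\{y\in Y:\mathrm{vol}(y)\le w\}=\kappa_dw^d. \tag{5}$$

By homogeneity take $w=1$. Drop the ordering and divide by $d!$. The cell is bounded exactly when the $u_i$ positively span $\mathbb R^D$. In that case it is a simplex of volume

$$\frac{(\sum_i\lambda_i\rho_i/2)^D}{D!\prod_i\lambda_i},\qquad\lambda_i=|\det(u_k:k\ne i)|.$$

By Dirichlet's integral, the integral of $\prod_i\rho_i^{D-1}d\rho_i$ over $\{\mathrm{vol}\le1\}$ equals

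$$\frac{2^{Dd}(D!\,\Gamma(D))^d}{(Dd)!}\prod_i\lambda_i.$$

For almost every $u$, exactly two of the $2^d$ sign changes of $(u_i)$ positively span. The left side of (5) is thus

$$\frac{2^{Dd-D}(D!\,\Gamma(D))^d}{d!\,(Dd)!}\int\prod_i\lambda_i\,du, \tag{6}$$

where each $u_i$ is integrated against surface measure on the whole unit sphere of $\mathbb R^D$.

To evaluate the integral, take a $D\times d$ standard Gaussian matrix. Its vector of signed maximal minors is rotation invariant, and its length is distributed as a product $\chi_2\cdots\chi_d$ of independent chi variables. This vector therefore has the law of $\chi_2\cdots\chi_{d-1}$ times an independent standard Gaussian vector in $\mathbb R^d$. Compute the expected product of the absolute minors in this way, and again by separating the lengths and directions of the columns:

$$(2/\pi)^{d/2}\prod_{k=2}^{d-1}E\chi_k^d=(E\chi_D^D)^d\,E\prod_i\lambda_i.$$

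We have $E\chi_k^p=2^{p/2}\Gamma((k+p)/2)/\Gamma(k/2)$, and the unit sphere has area $2\pi^{D/2}/\Gamma(D/2)$. Hence

$$\int\prod_i\lambda_i\,du=\Big(\frac{2\pi^{(D-1)/2}}{\Gamma(D)}\Big)^d\prod_{k=2}^{d-1}\frac{\Gamma((d+k)/2)}{\Gamma(k/2)}.$$

Substitution in (6) proves (5).

*Step 2: the mean.* Let $n=\lfloor xK^{1+1/d}\rfloor$. Let $Z$ count the arms with $|A_m|<r$, so that $\{\tau_r\le n\}=\{Z=0\}$. In this step and the next, measure lengths in units of $K^{-1/(dD)}$.

Consider an arm of campaign $l$ whose position on the original sphere is $z$. The density of its $y$ is now at most $C/K$, and is pointwise $(1+o(1))f_l(z)^d/K$. Given $y$, the distance to the next nearest arm tends to infinity in probability. Hence

$$P(|A_m|<r\mid z,y)\to P\big(\mathrm{Poisson}(x\,g(z)\,\mathrm{vol}(y))<r\big),$$

where the limit is zero if $\mathrm{vol}(y)=\infty$.

By Lemma 7 and $P(\mathrm{Bin}(n,p)<r)\le2^re^{-np/2}$, the left side is at most $C\exp(-c\rho_2\cdots\rho_d)$, which is integrable on $Y$. Also $P(\mathrm{Poisson}(a)<r)=P(\zeta>a)$ for $\zeta\sim\mathrm{Gamma}(r,1)$. Dominated convergence and (5) give

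$$EZ\to\lambda:=\Lambda x^{-d}E\zeta^d=\Lambda x^{-d}\frac{(r+d-1)!}{(r-1)!}.$$

*Step 3: the Poisson limit.* Let $Y_B$ be the set of $y\in Y$ for which all $y_i$ and the Euclidean cell lie within distance $B$ of $0$. Let $Z_B\le Z$ count only the arms with $y\in Y_B$. Step 2 gives $EZ_B\to\lambda_B$, where $\lambda_B\uparrow\lambda$ as $B\to\infty$.

Call a center arm together with $d$ other arms of its campaign a *group* if their configuration lies in $Y_B$. Let $Z'_B$ count the groups in which the center's cell, computed from these $d+1$ arms alone, holds fewer than $r$ agents. The expected number of sets of $k$ arms with diameter $O(B)$ is $O(K^{1-(k-1)/d})$. This is $O(1)$ for $k=d+1$ and $o(1)$ for $k\ge d+2$. In particular, $Z'_B=Z_B$ w.h.p.

The center of a group lies in the interior of the convex hull of the other members, so the set of arms determines the center. Distinct overlapping groups therefore involve at least $d+2$ arms, and tuples containing such groups contribute $o(1)$ to each factorial moment of $Z'_B$.

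Groups on disjoint sets of arms have independent positions. Apart from a contribution of $o(1)$, their cells are disjoint. Each such cell has probability $O(1/n)$ under $g$, so their agent counts are asymptotically independent and Poisson. The $k$th factorial moment thus tends to $\lambda_B^k$, and $P(Z_B=0)\to e^{-\lambda_B}$.

Finally, $P(Z\ne Z_B)\le EZ-EZ_B\to\lambda-\lambda_B$. Letting $B\to\infty$ proves (1). ∎

### A.2 Reaching every agent

We prove Theorem 6 using only the first $d+1$ campaigns. Here $D\ge2$. Put $\ell=\log K$, $v=K^{-\gamma}$ and $n_0=\lceil K^{1+\gamma}\rceil$. Write $X\lesssim X'$ if $X\le\ell^CX'$ for large $K$. The hypothesis on $\gamma$ says that

$$Kv^{d+2/D}\le K^{-c}. \tag{7}$$

A *region* is an intersection, with nonempty interior, of one cell from each campaign. Its agents all have the same $d+1$ optimal arms. A region is *sparse* if its volume is less than $v\ell^2$.

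A campaign is *regular* if every point of the sphere is within distance $\ell$ of one of its arms, and every cap of radius $\ell^2$ holds at most $\ell^{2D+1}$ of its arms. W.h.p. the following two properties hold.

- **(P1)** All $d+1$ campaigns are regular. This follows from Chernoff bounds on a $1$-net of $O(K)$ points.
- **(P2)** Every region that is not sparse holds at least $d$ of the first $n_0$ agents. There are at most $K^{d+1}$ regions, and given the arms each fails with probability at most $Ce^{-c\ell^2}$.

Under (P1), the cell $C_m$ lies within distance $\ell$ of $\beta_m$. The arms that define the facets of a region lie within distance $3\ell$ of each of its points. The number of regions meeting a cap of radius $\ell^2/2$ is $\lesssim1$. Hence there is a deterministic $v'$, with $v\le v'\lesssim v$, that bounds the total volume of the sparse regions meeting any such cap, measured in the chart at its center.

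Parametrize the hyperplanes $\{z:\langle u,z\rangle=h\}$ by $|u|=1$ and $0\le h\le2\ell^2$. Let $\eta=du\,dh$. Its total mass is $\lesssim1$.

**Lemma 8.** *Fix a point $o$ and a forest with a bounded number $k$ of edges and no isolated vertices. Assign a campaign to each tree. Let $\mathcal H$ be a measurable set of $k$-tuples of hyperplanes in the chart at $o$. Consider the event that the vertices can be labeled by distinct arms of the assigned campaigns, all within distance $\ell^2$ of $o$, so that the bisectors of the edges form a tuple in $\mathcal H$. This event has probability $\lesssim\eta^{\otimes k}(\mathcal H)$.*

**Proof.** Take $o=(0,R)$ and fix an arm at $p=(p',p_d)$ within distance $\ell^2$ of $o$. The point whose bisector with $p$ is $(u,h)$ is the reflection

$$q=p-2\langle p,\xi\rangle\xi,\qquad\xi=\frac{(u,-h/R)}{\sqrt{1+h^2/R^2}}.$$

Since $|p'|\le\ell^2$ and $|p_d|\le R$, the map $(u,h)\mapsto q$ is $O(\ell^2)$-Lipschitz. An arm has density at most $C/K$. So for a given second arm, on the event that it is within distance $\ell^2$ of $o$, the law of the bisector is $\lesssim\eta/K$.

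Root each tree and integrate from the leaves. A vertex other than a root has at most $K$ labels and contributes $\lesssim\eta$. A root has at most $K$ labels, each lying in the cap with probability $\lesssim1/K$. The expected number of labelings is thus $\lesssim\eta^{\otimes k}(\mathcal H)$. ∎

**Lemma 9.** *W.h.p. the sparse regions are covered by finitely many disjoint closed caps of radius $O(\ell)$.*

**Proof.** Put $\rho=v^{1/D}$. Under (P1), a sparse region near a point $o$ is, in the chart at $o$, a convex polytope with inradius $\lesssim\rho$. The linear program for the largest inscribed ball has $d$ variables, so at an optimal vertex the ball touches at least $d$ facets.

Each facet bisects one of the region's own arms and another arm of the same campaign. The corresponding $d$ edges therefore form a union of disjoint stars. Their hyperplanes pass within distance $\lesssim\rho$ of a common point. Taking a $\rho$-net for that point shows that such tuples have $\eta^{\otimes d}$-measure $\lesssim\rho^{-D}\rho^d=\rho$.

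Regions that contain points more than $6\ell$ apart use disjoint sets of arms. Fix an integer $N>D/\gamma$ with $N\ge2$, and apply Lemma 8 at each point of a $1$-net. With probability $\lesssim K\rho^N$, property (P1) holds and some cap of radius $\ell^2/2$ contains $N$ points of sparse regions that are pairwise more than $6\ell$ apart. Since $K\rho^N$ is a negative power of $K$, w.h.p. there is no such cap.

Choose a maximal set of points in sparse regions that are pairwise more than $6\ell$ apart. The closed caps of radius $6\ell$ around them cover all sparse regions. Whenever two caps meet, replace them by a cap that contains both and whose radius is the sum of their radii.

The first cap formed from at least $N$ original caps would have radius at most $12N\ell<\ell^2/2$, which we have excluded. So the process ends with disjoint caps of radius less than $6N\ell$. ∎

Call these caps *holes*, and let $\Omega$ be their complement. Since $D\ge2$, the open set $\Omega$ is nonempty and connected. It stays connected when the pairwise intersections of bisectors, which have codimension two, are removed. Any two regions meeting $\Omega$ are therefore joined by a sequence of such regions in which consecutive ones share $d$ arms.

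None of these regions is sparse, so each holds $d$ agents by (P2). Start with the block formed by $d$ agents of one such region and its $d+1$ arms. On passing to the next region, add $d$ of its agents through the shared arms, and then add its remaining arm. This reaches every arm whose cell meets $\Omega$.

Enlarge this block as far as possible within the first $n_0$ agents and the first $d+1$ campaigns. Let $U$ be the set of arms of these campaigns that are left out. The *defect* of a region is the number of its arms that belong to $U$. We have:

- **(P3)** The cell of each arm in $U$ lies in one hole. Every region meeting $\Omega$ has defect $0$.
- **(P4)** Every region of defect $1$ is sparse. Otherwise its agents, and then its missing arm, could be added.

**Lemma 10.** *W.h.p. every $m\in U$ has $|C_m|\le2^dv'$.*

**Proof.** Suppose that (P1)–(P4) hold, that $m\in U$, and that $w=|C_m|>2^dv'$. Work in the chart at $\beta_m$, within distance $\ell^2/2$ of the origin. The chart does not decrease volumes.

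The Loomis–Whitney inequality says that the product of the volumes of the $D$ coordinate projections of a body in $\mathbb R^D$ is at least the $(D-1)$th power of its volume. So the largest such projection $P$ of $C_m$ has $(D-1)$-dimensional volume

$$a\ge w^{(D-1)/D}. \tag{8}$$

Call the direction of this projection vertical, and put $t=2^Dv'/a$. The chart, $P$, $a$ and $t$ depend only on the campaign of $m$.

*Step 1: many lines spend little length in sparse regions.* The length of the vertical chord of $C_m$ is a concave function on $P$, with maximum at least $w/a$. Shrink $P$ by a factor $1/2$ toward a maximizer. The resulting set has measure $2^{1-D}a$, and over it the chords have length at least $w/(2a)>t$.

By Fubini's theorem, the vertical lines that spend length more than $t$ in sparse regions have measure at most $v'/t=2^{-D}a$. Discard them. Also discard the null set of lines that lie in a bisector or meet the intersection of two bisectors. Lines of measure at least $2^{-D}a$ remain.

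*Step 2: each remaining line crosses two close pairs of bisectors.* The chord is longer than $t$, so it contains a point that lies on no bisector and in no sparse region. The defect there is at least $1$ because $m\in U$, and hence at least $2$ by (P4).

Move upward from this point. Within distance $O(\ell)$ the line leaves the hole, so by (P3) the defect becomes $0$. Each crossing of a bisector changes the arm of at most one campaign.

Consider the first crossing at which the defect becomes $0$, and the last crossing before it at which the defect drops from $2$ to $1$. Between them the defect is $1$, so by (P4) they are at distance at most $t$. They belong to different campaigns. Indeed, while the defect stays $1$, the campaign responsible for it cannot change, and it is not the campaign whose arm left $U$ at the earlier crossing.

Moving downward gives a second such pair. A line crosses a hyperplane only once, so the four bisectors are distinct. Their arms lie within distance $\ell^2$ of $\beta_m$, so by (P1) there are $\lesssim1$ possible quadruples.

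By the pigeonhole principle, the following event occurs, with a deterministic $\delta=\ell^{-C}$.

> $F_m$: There are four distinct bisectors of arms within distance $\ell^2$ of $\beta_m$, which are graphs of affine functions $\psi_1,\dots,\psi_4$. The first two belong to different campaigns, and so do the last two. Both $|\psi_1-\psi_2|\le t$ and $|\psi_3-\psi_4|\le t$ hold on a subset of $P$ of measure at least $\delta a$.

*Step 3: the measure of one close pair.* Fix an affine function $\psi$ on $\mathbb R^{D-1}$. We claim that the graphs of those $\psi'$ that satisfy $|\psi'-\psi|\le t$ on a $\delta$-fraction of $P$ have $\eta$-measure

$$\lesssim t^D/a. \tag{9}$$

In the $D$ coordinates given by slope and intercept, $\eta$ has density at most $(1+|\text{slope}|^2)^{-(D+1)/2}\le1$. So it is enough to bound the Lebesgue measure of the admissible differences $\psi'-\psi$.

By John's ellipsoid theorem, $P$ is an affine image of a convex body lying between the centered balls of radii $1$ and $D$. The affine map has determinant of order $a$. Composing with it multiplies Lebesgue measure on affine functions by this determinant.

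After composition, the slab $\{|\psi'-\psi|\le t\}$ covers a $\delta$-fraction of the body, so its width is at least $c\delta$. The slope of the difference is then at most $Ct/\delta$. So is its intercept, since the slab meets the body. The measure in question is thus at most $C(t/\delta)^D/a$, which proves (9).

*Step 4: the probability of $F_m$.* Condition only on the campaign of $m$, and suppose that it is regular and that $w\ge v$. The bisectors in $F_m$ that belong to this campaign can be chosen in $\lesssim1$ ways.

Every other campaign supplies at most two of the four bisectors, one from each pair. Two distinct edges always form a forest, so Lemma 8 applies to the bisectors of the other campaigns. Each pair contains at least one of these. Apply (9) to one such bisector in each pair, and integrate out its partner if that is not already fixed. With (8), the conditional probability of $F_m$ is

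$$\lesssim(t^D/a)^2\lesssim v^{2D}a^{-2(D+1)}\le v^{2D}w^{-s},\qquad s=2D-2/D.$$

Since $D\ge2$, we have $s\ge D+1=d$. For $w\ge v$ the bound is therefore at most $v^{2D-s+d}w^{-d}=v^{d+2/D}w^{-d}$.

Lemma 7, applied to the dyadic ranges of $w$ between $v$ and $1$, gives $E[w^{-d};\,w\ge v]\lesssim1$. Summing over the $(d+1)K$ arms gives a total probability $\lesssim Kv^{d+2/D}$, which tends to zero by (7). ∎

**Proof of Theorem 6.** Suppose that some region has defect at least $2$. By Lemma 10 and (P1), outside an event of probability $o(1)$, there are then two arms of different campaigns within distance $2\ell$ of each other whose cells both have volume $\lesssim v$.

Campaigns are independent, so by Lemma 7 the expected number of such pairs is $\lesssim K^2\cdot K^{-1}\cdot v^{2d}$. This tends to zero by (7).

Thus w.h.p. every region has at least $d$ of its arms in the block. Every agent, including those after the first $n_0$, lies in a region and can be added. ∎

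### A.3 The regret bounds

**Proof of Lemma 4.** Let $\Delta$ be the smallest positive gap between an agent's best mean in a campaign and its mean for another arm there. If there is no such gap, the regret is zero. Let $k_1$ be the last epoch at which an own interval misses its mean, or $0$ if there is none. Then $Ek_1\le\sum_kk\cdot k^{-3}<2$.

After epoch $k_1$, Lemma 3 shows that all intervals contain their means. An unscheduled suboptimal pull of $m$ by $j$ then requires the final radius of $(j,m)$ to be at least $\Delta/2$. Radii never increase from round to round, so $N_{jm}(k)\le4b(k)/\Delta^2$. The number of unscheduled suboptimal pulls by one agent up to epoch $k$ is therefore at most

$$Q(k)=k_1+|M|\big(1+4b(k)/\Delta^2\big). \tag{10}$$

The expected number of epochs until time $T$ is $O(T)$. Jensen's inequality gives $O(\log T)$ such pulls in expectation, and $O(\log T\log\log T)$ scheduled pulls. This proves the first claim.

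For the second claim, let $\nu(k)$ be the smallest number of visits of any agent to any campaign before epoch $k$. If $\nu(k)<\sqrt k$, then either there are at least $k$ epochs by time $k^{3/4}$, or the $\lceil\sqrt k\rceil$th visit of some renewal process comes after that time. By Markov's inequality, both events have probability $O(k^{-1/4})$.

Let $k_0$ be the last $k$ with $\nu(k)<\sqrt{k/2}$. Summing the last bound over powers of two gives $P(k_0\ge2^i)=O(2^{-i/4})$. Hence $E\log k_0<\infty$.

Every entry of $O_V$ has been sampled at least $\min\{\nu(k)-Q(k),\lfloor\varphi(\nu(k))/K\rfloor\}$ times before epoch $k$. For $k>\max(k_0,8k_1^2)$, this exceeds a deterministic function of $k$ that grows faster than $b(k)$.

Put $H=|A|+|M|$ and $\epsilon=\theta^{-H}\min(1,\Delta/3)$. There is then a constant $k_2$ such that all own radii on $O_V$ are at most $\epsilon$ after epoch $k^*=\max(k_0,8k_1^2,k_2)$.

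Fix a sequence of at most $H$ moves that reaches $A\times M$. We claim that, at any epoch after $k^*$, the block obtained after $i$ moves has radii at most $\theta^i\epsilon$ after $i$ rounds. Suppose that a move adds agent $j$ through a set $J\subseteq M'$ of $d$ arms. The entries $\{j\}\times J$ lie in $O_V$. For $m\in M'\setminus J$, apply Lemma 3 with any $d$ agents $I\subseteq A'$, noting that $\mu_{IJ}$ is invertible by genericity. A move that adds an arm is symmetric. The claim follows by induction.

All final radii are therefore at most $\Delta/3$, and no unscheduled suboptimal pull occurs after $k^*$. By (10), an agent outside $V$ makes at most $Q(k^*)$ suboptimal pulls in total. This has finite expectation because $E\log k^*<\infty$. ∎

**Proof of Lemma 5.** In each case we construct an instance $\mu'$ on which the algorithm must also be consistent. It agrees with $\mu$ on $O_V$, but some agent $j$ has an optimal arm $m^*$ under $\mu$ that is suboptimal under $\mu'$. Below, $t$ is a sufficiently large number.

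*Case 1.* Take $m$ with $|A_m\cup V|<d$, and $j\notin A_m\cup V$. Choose $h$ orthogonal to the features of $A_m\cup V$ with $\langle\alpha^{(j)},h\rangle>0$. Replace $\beta_m$ by $\beta_m+th$. The agents' features are unchanged, so this also applies to algorithms with features.

*Case 2.* Take $j\notin V$ and an arm $m$ that is suboptimal for $j$. Since $L<d$, some $h$ is orthogonal to the $L$ optimal arms of $j$ and has $\langle h,\beta_m\rangle>0$. Replace $\alpha^{(j)}$ by $\alpha^{(j)}+th$.

*Case 3.* Enlarge $V$ to size $d-1$. Take $j\notin V$ and an arm $m$ that is suboptimal for $j$. Keep the rows of $V$, and add $t$ to the entry $(j,m)$. For any other agent $i$, restrict these $d$ rows to the $d$ optimal arms of $i$. The resulting determinant is affine in $t$ and nonzero at $t=0$, so it is nonzero for large $t$. Replace row $i$ by the combination of the $d$ rows that agrees with it on its optimal arms. The new matrix has rank at most $d$.

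Now condition on the event that $j$ visits the campaign of $m^*$ at least $cT$ times by time $T$. This event depends only on the arrivals, and it has probability at least $1/2$ for small $c$ and large $T$. Let $P$ and $P'$ be the conditional laws of the history under $\mu$ and $\mu'$. Let $F$ be the event that $j$ pulls $m^*$ on at most half of those visits. Consistency gives $P(F)+P'(F^c)\le T^{-1+o(1)}$.

The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-KL(P,P')}$. Together with the divergence decomposition [Lattimore and Szepesvári (2020), Theorem 14.2 and Lemma 15.1], it gives

$$(1-o(1))\log T\le KL(P,P')=\sum_{i,m}E_P[\text{pulls of }m\text{ by }i]\,\frac{(\mu_{im}-\mu'_{im})^2}{2\sigma^2}.$$

Only suboptimal entries of agents outside $V$ contribute, and the conditioning at most doubles their expected counts. The right side is therefore at most $C\sum_{i\notin V}E[Regret^{(i)}(T)]$. ∎
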